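# A Monotonicity Proof of the Local Convergence of Schubert's Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of Broyden's local convergence theorem, with its original constants, for Schubert's sparse quasi-Newton algorithm with unit steps. The Jacobian is assumed to be nonsingular at the solution and to satisfy a Lipschitz condition on a ball about it that contains the starting point. Under an explicit bound on the initial errors, weaker than Broyden's, a weighted sum of the squared errors in the iterate and in the approximate Jacobian never increases. The proof therefore examines a single step, and needs no estimate of accumulated error.

**1. Introduction.** Schubert's algorithm [1] solves a nonlinear system with the help of an approximate Jacobian, which it updates without disturbing the known zeros. Broyden [2, Theorem 1] proved that, with unit steps and a Lipschitz Jacobian, it converges linearly to a nonsingular solution whenever the initial vector and matrix errors lie in an explicit region.

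The difficulty is that an update may make the matrix worse. Broyden bounds the loss at each step, assumes a rate of convergence for all earlier steps, and sums the losses. He then checks that the total is small enough for the rate to persist. Under the name of bounded deterioration, this scheme became the standard one [3], [4, Chapter 8]. Lam [5] and Marwil [6] went on to prove local superlinear convergence of the sparse algorithm, and the scheme also underlies the explicit rates of Lin, Ye and Zhang [7] for the dense case.

We show that the summation can be dispensed with. Apart from a second-order term, the part of the matrix error that causes the next vector error is exactly the part that the update removes. The part that the update adds is in turn bounded by the vector errors. Near the solution these transfers balance, so that the two errors, measured together, do not deteriorate at all.

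The ingredients have a history. Broyden [2] observed that the retained and added parts of the matrix error are orthogonal. The view of the update as a projection is found in [6] and [8], and the mean Jacobian used below is a textbook device [4]. The removed part is central to proofs of superlinear convergence [3], [6], where it is exploited after linear convergence has been established. Kovalev, Gower, Richtárik and Rogozin [9] combine vector and matrix errors in one Lyapunov function for a randomized BFGS method, in which random measurements of the exact Hessian improve the matrix on average. Our contribution is the monotonicity in Theorem 1, which we have not seen elsewhere, and its use in place of bounded deterioration.

Section 2 writes the update as a projection. Section 3 proves the monotonicity and deduces both of Broyden's theorems, and Section 4 compares the proof with its predecessors. No result of the papers cited is assumed.

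**2. The Algorithm.** Let $f$ be a function of $n$ real variables with $n$ components and Jacobian $J(x)$, and let $u_i$ be the $i$th coordinate vector. The pattern of zeros is described by diagonal matrices $S_1,\dots,S_n$ with entries 0 or 1. We call a matrix $X$ *sparse* if $u_i^TX=u_i^TXS_i$ for every $i$. Throughout, $J(x)$ and the initial matrix $B_0$ are sparse. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and mark new values by the subscript $+$.

One step from the pair $(x,B)$ is as follows.

1. Solve $Bp=-f(x)$, and put $x_+=x+p$.
2. With $p_i=S_ip$, put

$$B_+=B+\sum_i u_iu_i^Tf(x_+)\frac{p_i^T}{p_i^Tp_i}. \tag{2.1}$$

Terms with $p_i=0$ are omitted, here and below. The matrix $B_+$ is again sparse.

Let $PX$ be the matrix obtained by projecting the $i$th row of $X$ orthogonally onto the span of $p_i^T$, for each $i$. Then $P$ is an orthogonal projection on the space of matrices. If $X$ is sparse, then $u_i^TXp_i=u_i^TXp$, and therefore

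$$PX=\sum_i u_iu_i^T(Xp)\frac{p_i^T}{p_i^Tp_i},\qquad (PX)p=Xp. \tag{2.2}$$

Any sparse $M$ with $Mp=f(x_+)-f(x)$ satisfies $(M-B)p=f(x_+)$. For such an $M$, Eq. (2.1) reads

$$B_+=B+P(M-B). \tag{2.3}$$

**3. A Local Convergence Proof.** Let $f(s)=0$, let $A=J(s)$ be nonsingular, and let $\alpha$ be the spectral norm of $A^{-1}$. The errors after $r$ steps are $e_r=x_r-s$ and $E_r=B_r-A$, and $\Omega$ is the ball $\|x-s\|\le\|e_0\|$. For a constant $L\ge0$ we put

$$\mu=\alpha L\|e_0\|,\qquad \rho_r=\alpha\left(\|E_r\|^2+L^2\|e_r\|^2\right)^{1/2}.$$

THEOREM 1. *Assume that*

(1) *$f$ is continuously differentiable on $\Omega$, and $\|J(x)-A\|\le L\|x-s\|$ there,*

(2) *$(1+\theta)\rho_0+\frac12\mu\le\theta$, where $0<\theta<1$.*

*Then every $B_r$ is nonsingular, and*

$$\|e_{r+1}\|\le\theta\|e_r\|,\qquad \rho_{r+1}\le\rho_r,\qquad r=0,1,2,\dots. \tag{3.1}$$

*Proof.* Multiplying $f$, $B_0$ and $L$ by $\alpha$ leaves $x_r$, $\mu$ and $\rho_r$ unchanged. We may thus take $\alpha=1$, so that $\|Av\|\ge\|v\|$ for all $v$. Condition (2) gives $\rho_0<\frac12$ and, since $\mu\le\rho_0$, it also gives $\mu\le2\theta/(3+2\theta)<\frac25$.

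For $x,z\in\Omega$, the sparse matrix $D=\int_0^1[J((1-t)x+tz)-A]\,dt$ satisfies

$$f(z)-f(x)=(A+D)(z-x),\qquad \|D\|\le\tfrac12L(\|x-s\|+\|z-s\|), \tag{3.2}$$

because the integrand has norm at most $L[(1-t)\|x-s\|+t\|z-s\|]$.

It suffices to prove (3.1) for one step from a pair with $x\in\Omega$ and $\rho\le\rho_0$, since the new pair then has the same two properties. The step is defined, as $\|Bv\|\ge\|Av\|-\|Ev\|\ge\frac12\|v\|$. Write

$$d=\|PE\|,\qquad m=L\|e\|,\qquad m_+=L\|e_+\|.$$

*The vector error.* From $(A+E)p=-f(x)$ and Eq. (2.2) we have $Ae_+=-(PE)p-[f(x)-Ae]$. Since $p=e_+-e$, Eq. (3.2) with $z=s$ gives

$$\|e_+\|\le d(\|e\|+\|e_+\|)+\tfrac12m\|e\|. \tag{3.3}$$

Here $d\le\rho_0$ and $m\le\mu$, so by condition (2)

$$(1-\rho_0)\|e_+\|\le(\rho_0+\tfrac12\mu)\|e\|\le\theta(1-\rho_0)\|e\|.$$

Thus $\|e_+\|\le\theta\|e\|$, and in particular $x_+\in\Omega$.

*The matrix error.* Take $z=x_+$ in Eq. (3.2) and $M=A+D$ in Eq. (2.3). Then $E_+=(E-PE)+PD$, and Pythagoras' theorem gives

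$$\|E_+\|^2=\|E\|^2-d^2+\|PD\|^2\le\|E\|^2-d^2+\tfrac12(m^2+m_+^2). \tag{3.4}$$

*The two together.* Since $m_+\le m\le\frac25$, multiplying (3.3) by $5L$ gives $5m_+\le4d+m$. Adding $m_+\le m$ yields $m_+\le\frac23d+\frac13m$, whence $m_+^2\le\frac23d^2+\frac13m^2$ by convexity. It now follows from (3.4) that

$$\rho_+^2\le\|E\|^2-d^2+\tfrac12m^2+\tfrac32m_+^2\le\|E\|^2+m^2=\rho^2.\qquad\blacksquare$$

Broyden's theorems are special cases.

THEOREM 2 (Broyden [2, Theorems 1 and 2]). *Let each $\nabla f_i$ be Lipschitz with constant $L_i$ on a neighbourhood $N$ of $s$ containing $\Omega$, and let $L^2=\sum_iL_i^2$.*

(a) *If $\mu\le\mu_1\simeq0.244$ and, with $\theta_1\simeq0.671$,*

$$\|E_0\|^2\le\left(\frac{\theta_1-\frac12\mu}{\alpha(1+\theta_1)}\right)^2-\frac{L^2\|e_0\|^2}{1-\theta_1^2}, \tag{3.5}$$

*then $\|e_r\|\le\theta_1^r\|e_0\|$ for all $r$.*

(b) *If $B_0=J(x_0)$ and $\mu\le\mu_2\simeq0.205$, then $\|e_r\|\le\theta_2^r\|e_0\|$ for all $r$, where $\theta_2\simeq0.724$.*

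*Proof.* Squaring and adding the Lipschitz conditions gives condition (1) of Theorem 1. In case (a) we have $1-\theta_1^2<1$ and $\frac12\mu<\theta_1$, so (3.5) implies $\rho_0\le(\theta_1-\frac12\mu)/(1+\theta_1)$. This is condition (2) with $\theta=\theta_1$. In case (b) we have $\|E_0\|\le L\|e_0\|$, so $\rho_0\le\sqrt2\,\mu<0.3$, and condition (2) holds with $\theta=0.6<\theta_2$. $\blacksquare$

The requirement $N\supseteq\Omega$ holds whenever $N$ is a ball about $s$ containing $x_0$. It is tacit in [2], where the Lipschitz condition is applied at points known only to lie in $\Omega$, and it cannot simply be omitted. For example, let $f(x)=x$ on $N=(-0.1,2)$, with $x_0=1$, $B_0=0.8$ and $L$ small. Then (3.5) holds, but $x_1=-0.25$ lies outside $N$ and could be another zero of $f$.

The same inequalities give the superlinear convergence conjectured in [2] and established locally in [5] and [6].

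COROLLARY. *Under the conditions of Theorem 1, $\|e_{r+1}\|\le q_r\|e_r\|$ with $q_r\to0$.*

*Proof.* Since $\rho_r$ is monotone and $m_r\to0$, the sequence $\|E_r\|$ converges. Hence $d_r\to0$ by (3.4), and by (3.3) we may take $q_r=2d_r+\frac12m_r$. $\blacksquare$

**4. Discussion and Conclusions.** The proof shares with Broyden's an estimate of the new vector error and the orthogonal splitting of the new matrix error. It departs from his by keeping the term $-d^2$ in (3.4), which cancels the contribution of $d$ to the new vector error. The hypothesis on all earlier steps and the geometric series are then unnecessary. Indeed, the proof that $\rho_+\le\rho$ uses no rate of convergence, only the inequality $\|e_+\|\le\|e\|$. There are two smaller economies: Eq. (3.2) replaces both the $n$ intermediate points and the quoted remainder lemma of [2], and no formula for $B^{-1}$ is needed.

The usual textbook argument [4] rests on the bound

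$$\|E_+\|\le\|E\|+\tfrac12L(\|e\|+\|e_+\|).$$

This must still be summed over the iteration, and it is too weak for Theorem 2(a). If equality holds in (3.5) and $\mu$ is small and positive, the bound it gives for $\alpha\|E_1\|$ is at least

$$\alpha\|E_0\|+\tfrac12\mu=\frac{\theta_1(1+\frac12\mu)}{1+\theta_1}-O(\mu^2).$$

That already exceeds $\theta_1/(1+\theta_1)$, the most that the estimate for the next step can tolerate.

Removing the series also enlarges the region of guaranteed convergence. Its sum is the factor $(1-\theta_1^2)^{-1}$ in (3.5), which has no counterpart in Theorem 1. Condition (2) holds for some $\theta<1$ precisely when $2\rho_0+\frac12\mu<1$. This admits every $\mu<0.4$ if $B_0=A$, and every $\mu\le0.3$ if $B_0=J(x_0)$, against $0.244$ and $0.205$ in [2]. The guaranteed linear rate approaches 1 at the boundary of the region, and we do not claim that the region is the largest possible.

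**References**

1. L. K. SCHUBERT, "Modification of a quasi-Newton method for nonlinear equations with a sparse Jacobian," *Math. Comp.*, v. 24, 1970, pp. 27–30.

2. C. G. BROYDEN, "The convergence of an algorithm for solving sparse nonlinear systems," *Math. Comp.*, v. 25, 1971, pp. 285–294.

3. C. G. BROYDEN, J. E. DENNIS, JR. & J. J. MORÉ, "On the local and superlinear convergence of quasi-Newton methods," *J. Inst. Math. Appl.*, v. 12, 1973, pp. 223–245.

4. J. E. DENNIS, JR. & R. B. SCHNABEL, *Numerical Methods for Unconstrained Optimization and Nonlinear Equations*, Prentice-Hall, Englewood Cliffs, N.J., 1983.

5. B. LAM, "On the convergence of a quasi-Newton method for sparse nonlinear systems," *Math. Comp.*, v. 32, 1978, pp. 447–451.

6. E. MARWIL, "Convergence results for Schubert's method for solving sparse nonlinear equations," *SIAM J. Numer. Anal.*, v. 16, 1979, pp. 588–604.

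7. D. LIN, H. YE & Z. ZHANG, "Explicit superlinear convergence rates of Broyden's methods in nonlinear equations," arXiv:2109.01974, 2021.

8. J. E. DENNIS, JR. & R. B. SCHNABEL, "Least change secant updates for quasi-Newton methods," *SIAM Rev.*, v. 21, 1979, pp. 443–459.

9. D. KOVALEV, R. M. GOWER, P. RICHTÁRIK & A. ROGOZIN, "Fast linear convergence of randomized BFGS," arXiv:2002.11337, 2020.
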